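# A SHORT PROOF OF STRONG DUALITY IN COUNTABLY INFINITE MONOTROPIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A countably infinite monotropic program minimizes a series of univariate convex costs over the sequences that lie in a given subspace. Here each cost is continuous on a compact interval, the series converges absolutely and uniformly, and the subspace is closed. Ghate proved that the dual optimum is attained, with no gap, if there is a regular feasible solution, the multipliers of the finite-dimensional projections are dominated by one element of the dual space, and the orthogonal subspace is closed. This paper gives a short, elementary proof that does not need the last assumption. The finite-dimensional solutions are extended so that their optimality conditions all survive a single coordinatewise limit. Set convergence and the case analysis of one-sided derivatives are thereby eliminated. The same argument yields multipliers, possibly outside Ghate's dual space, when the dominating sequence meets only the first of his two summability conditions.

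**Key words.** monotropic programming, strong duality, infinite dimensional optimization

**AMS subject classifications.** 90C25, 90C46, 90C48

## 1. Introduction

A finite-dimensional monotropic program has the form

$$\min\Big\{\sum_{j=1}^N c_j(x_j)\ \Big|\ x\in S,\ x_j\in X_j \text{ for } j=1,\dots,N\Big\},$$

with $S$ a subspace, each $X_j$ an interval, and each $c_j$ convex. Rockafellar [7] developed the duality theory of these problems. Bertsekas [1] allowed vector-valued components, and Boţ and Csetnek [2] corrected and improved his zero gap result.

Infinite-horizon planning leads to problems with countably many variables. For linear programs of this kind, Romeijn, Smith, and Bean [8] obtained strong duality under a transversality condition, and Ghate [3] did so through a suitable choice of sequence spaces. Ghate [4] then treated countably infinite monotropic programs with compact intervals and summable costs. His main result [4, Theorem 22] states that the dual has an optimal solution, with no gap, under four assumptions:

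1. The primal has a regular feasible solution.
2. The subspace $S$ is closed.
3. The finite-dimensional multipliers are dominated by one element of the dual space.
4. The orthogonal subspace $S^\perp$ is closed.

Luc and Volle [5] later gave necessary and sufficient conditions for strong duality in extended infinite monotropic problems. They also obtained a zero gap with finitely supported multipliers by truncation. This description rests on their abstract, and no priority over [5] is claimed for the statements below.

The contribution here is a simpler proof of Ghate's theorem. His proof takes a limit of finite-dimensional primal-dual pairs and verifies three properties of it. The proof below keeps that plan, which is in the tradition of [8], but each verification becomes one sentence.

- **Primal feasibility.** In [4], the finite-dimensional solutions are extended inside the product of the intervals. They then belong to varying subspaces, whose Kuratowski limit must be identified. Here they are extended inside $S$, so the limit lies in $S$ because $S$ is closed.
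- **Dual feasibility.** In [4], this comes from the fourth assumption. Here it follows from the third by dominated convergence, and the fourth is dropped.
- **Complementarity.** In [4], this takes a four-case argument by contradiction, based on monotonicity and one-sided continuity of the derivatives. Here it is written as an inequality between continuous functions, which passes to the limit.

The individual devices are not new. Extension inside $S$ occurs in an auxiliary step of [4], the proof of Lemma 17. Extension of multipliers by zeros is also used there. Taking limits in a subgradient inequality is the usual proof that a subdifferential has a closed graph [6, Section 24].

Section 2 sets up the two problems, and Section 3 records two elementary facts. Section 4 shows that there is no gap whenever $S$ is closed and the primal is feasible; the main proof does not use it. Section 5 proves Ghate's theorem, including the existence of the finite-dimensional pairs, and Section 6 applies the argument to linear constraints. No result of [4] is assumed.

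## 2. Problem formulation

The setting is that of [4]. The space $\mathbb R^{\mathbb N}$ of real sequences carries the topology of coordinatewise convergence, and $S$ is a subspace of it. For $j\in\mathbb N$, let $X_j\triangleq[a_j,b_j]$ be a nonempty compact interval, and let $c_j:X_j\to\mathbb R$ be convex and continuous. Put

$$u_j\triangleq\max\{|a_j|,|b_j|\},\qquad c_j^*\triangleq\max_{X_j}|c_j|,\qquad X\triangleq\prod_j X_j,\qquad F\triangleq S\cap X.$$

The following hypothesis is in force throughout.

**H1.** $\sum_j c_j^*<\infty$.

The primal problem is

$$(P)\qquad V\triangleq\inf_{x\in F}C(x),\qquad C(x)\triangleq\sum_j c_j(x_j).$$

The dual space $\Lambda$ consists of the sequences $\lambda$ that satisfy both of the following.

**H2.** $\sum_j|\lambda_j|u_j<\infty$.

**H3.** $\sum_j|\lambda_jy_j|<\infty$ for every $y\in S$.

Write $\langle\lambda,y\rangle\triangleq\sum_j\lambda_jy_j$ and $S^\perp\triangleq\{\lambda\in\Lambda\mid\langle\lambda,y\rangle=0\text{ for all }y\in S\}$. Define

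$$\phi_j(\lambda_j)\triangleq\min_{t\in X_j}\big(c_j(t)-\lambda_jt\big),\qquad \phi(\lambda)\triangleq\sum_j\phi_j(\lambda_j).$$

Since $|\phi_j(\lambda_j)|\le c_j^*+|\lambda_j|u_j$, this series converges absolutely whenever $\lambda$ satisfies H2. The dual problem is

$$(D)\qquad W\triangleq\sup_{\lambda\in S^\perp}\phi(\lambda).$$

This is the Lagrangian dual of [4]. Indeed, for $\lambda\in\Lambda$, the infimum of $C(x)+\langle\lambda,y-x\rangle$ over $x\in X$ and $y\in S$ is $\phi(\lambda)$ if $\lambda\in S^\perp$, and $-\infty$ otherwise.

## 3. Weak duality and complementary slackness

**Proposition 1 (Weak duality).** *If $x\in F$, $\lambda$ satisfies H2, and $\langle\lambda,x\rangle=0$, then $\phi(\lambda)\le C(x)$. In particular, $W\le V$.*

*Proof.* Sum the inequalities $\phi_j(\lambda_j)\le c_j(x_j)-\lambda_jx_j$ over $j$. ∎

By convexity, the one-sided derivatives of $c_j$ at $s\in X_j$ are

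$$c_j^-(s)=\sup_{t\in X_j,\ t<s}\frac{c_j(t)-c_j(s)}{t-s},\qquad c_j^+(s)=\inf_{t\in X_j,\ t>s}\frac{c_j(t)-c_j(s)}{t-s}.$$

These formulas include the usual conventions $c_j^-(a_j)=-\infty$ and $c_j^+(b_j)=+\infty$. A point $x\in X$ is *regular* if $c_j^-(x_j)<\infty$ and $c_j^+(x_j)>-\infty$ for every $j$.

**Definition 2 (Complementary slackness).** Numbers $x_j\in X_j$ and $\lambda_j\in\mathbb R$ are *complementary* if $c_j^-(x_j)\le\lambda_j\le c_j^+(x_j)$.

Clearing denominators in the two formulas shows that this is equivalent to

$$c_j(x_j)-\lambda_jx_j\le c_j(t)-\lambda_jt\quad\text{for all }t\in X_j,\tag{1}$$

that is, to $\phi_j(\lambda_j)=c_j(x_j)-\lambda_jx_j$.

## 4. Absence of a duality gap

The zero gap result in [4, Proposition 19] has an extra hypothesis, which is verified there for nonnegative costs. A standard separation argument shows that it is unnecessary. See [5] for earlier zero gap results with finitely supported multipliers.

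**Proposition 3 (Zero duality gap).** *If $S$ is closed and $F\neq\emptyset$, then $V=W$.*

*Proof.* The set $X$ is compact, and $C$ is convex and, by H1, continuous on it. Fix $r<V$. The compact convex set

$$K\triangleq\Big\{(x,s)\ \Big|\ x\in X,\ C(x)\le s\le\sum_j c_j^*\Big\}$$

is disjoint from the closed convex set $A\triangleq S\times(-\infty,r]$. In a locally convex space, two such nonempty sets admit a continuous linear functional whose supremum on $A$ is less than its infimum on $K$ [9, Theorem 3.4]. On $\mathbb R^{\mathbb N}\times\mathbb R$, this functional has the form $\alpha s-\langle\lambda,x\rangle$ with $\lambda$ finitely supported.

Boundedness above on $A$ gives $\lambda\in S^\perp$. Hence

$$\alpha r<\alpha C(x)-\langle\lambda,x\rangle\quad\text{for all }x\in X.$$

Taking $x\in F$ shows that $\alpha>0$, so we may scale to $\alpha=1$. Minimizing coordinate by coordinate gives $r\le\phi(\lambda)\le W$. Let $r\uparrow V$ and apply Proposition 1. ∎

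## 5. Strong duality

Fix positive integers $N_1<N_2<\cdots$. Let $S_n\subseteq\mathbb R^{N_n}$ be the projection of $S$ onto the first $N_n$ coordinates, and let $S_n^\perp$ be its orthogonal complement in $\mathbb R^{N_n}$. With $F_n\triangleq S_n\cap\prod_{j\le N_n}X_j$, the finite-dimensional problems are

$$(P_n)\quad\min_{x\in F_n}\sum_{j\le N_n}c_j(x_j),\qquad\qquad(D_n)\quad\sup_{\lambda\in S_n^\perp}\sum_{j\le N_n}\phi_j(\lambda_j).$$

Call $(x,\lambda)\in F_n\times S_n^\perp$ a *complementary pair* if (1) holds for all $j\le N_n$. Summing (1) and arguing as in Proposition 1 shows that such a pair solves $(P_n)$ and $(D_n)$. The pairs of complementary optimal solutions in [4] are therefore exactly these pairs.

The next lemma serves only to show that the pairs exist. It is classical [7], and [4] quotes it from the finite-dimensional theory. A proof is included for completeness.

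**Lemma 4.** *If $(P)$ has a regular feasible solution, then a complementary pair exists for every $n$.*

*Proof.* Let $z\in F_n$ be the truncation of a regular feasible solution. Since $F_n$ is compact, $(P_n)$ has an optimal solution $x$. For $0<t\le1$, put

$$q_j(t)\triangleq\big[c_j(x_j+t(z_j-x_j))-c_j(x_j)\big]/t.$$

Optimality gives $\sum_jq_j(t)\ge0$, and convexity gives $q_j(t)\le q_j(1)$. So each $q_j$ is bounded below. If $c_j^+(x_j)=-\infty$, then $x_j=a_j$, and $z_j>a_j$ by regularity. This would force $q_j(t)\to-\infty$ as $t\downarrow0$. The case $c_j^-(x_j)=+\infty$ is excluded in the same way. Thus

$$B\triangleq\{\lambda\in\mathbb R^{N_n}\mid c_j^-(x_j)\le\lambda_j\le c_j^+(x_j)\text{ for all }j\le N_n\}$$

is a nonempty polyhedron, and it suffices to show that $B$ meets $S_n^\perp$.

Suppose it does not. Disjoint nonempty polyhedra can be strongly separated [6, Corollary 19.3.3], so some $d$ satisfies $\sup_B\langle\cdot,d\rangle<\inf_{S_n^\perp}\langle\cdot,d\rangle$. This forces $d\in S_n$ and

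$$\sum_{d_j>0}d_jc_j^+(x_j)+\sum_{d_j<0}d_jc_j^-(x_j)=\sup_B\langle\cdot,d\rangle<0.$$

No term on the left is $+\infty$, so $x_j<b_j$ when $d_j>0$, and $x_j>a_j$ when $d_j<0$. Hence $x+td\in F_n$ for small $t>0$. The left side is the right derivative of the objective along this ray, which contradicts the optimality of $x$. ∎

**Theorem 5 (Strong duality).** *Suppose $S$ is closed. For each $n$, let $(x(n),\lambda(n))$ be a complementary pair; these exist if $(P)$ has a regular feasible solution. Suppose some $v\in\Lambda$ satisfies $|\lambda_j(n)|\le v_j$ for all $n$ and all $j\le N_n$. Then $(P)$ and $(D)$ have optimal solutions, and $V=W$.*

*Proof.* Extend $\lambda(n)$ by zeros. Extend $x(n)$ to an element of $S$, which is possible because $S_n$ is a projection of $S$. Then:

- (a) $x(n)\in S$;
- (b) $\langle\lambda(n),y\rangle=0$ for every $y\in S$;
- (c) once $N_n\ge j$, we have $x_j(n)\in X_j$, and $(x_j(n),\lambda_j(n))$ satisfies (1).

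For each fixed $j$, the sequences $x_j(n)$ and $\lambda_j(n)$ are bounded. So a diagonal subsequence converges coordinatewise to some $(\bar x,\bar\lambda)$. Since $|\bar\lambda_j|\le v_j$, we have $\bar\lambda\in\Lambda$.

Each of the three conditions passes to the limit. Condition (a) does so because $S$ is closed. Condition (b) does so by dominated convergence, because $|\lambda_j(n)y_j|\le v_j|y_j|$ and $\sum_jv_j|y_j|<\infty$. Condition (c) does so because $X_j$ is closed and $c_j$ is continuous.

Thus $\bar x\in F$, $\bar\lambda\in S^\perp$, and $\phi_j(\bar\lambda_j)=c_j(\bar x_j)-\bar\lambda_j\bar x_j$ for every $j$. Summing over $j$ gives

$$W\ge\phi(\bar\lambda)=C(\bar x)-\langle\bar\lambda,\bar x\rangle=C(\bar x)\ge V.$$

By Proposition 1, equality holds throughout. ∎

Theorem 5 contains [4, Theorem 22], whose further assumption that $S^\perp$ is closed was never used. The proof also gives a conclusion when $v$ fails H3.

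**Corollary 6.** *In Theorem 5, require of $v$ only H2 in place of $v\in\Lambda$. Then $(P)$ has an optimal solution, and there is a sequence $\bar\lambda$ with $|\bar\lambda_j|\le v_j$ and $\phi(\bar\lambda)=V$ such that*

$$\langle\bar\lambda,y\rangle=0\quad\text{for every }y\in S\text{ with }\sum_jv_j|y_j|<\infty.\tag{2}$$

*Proof.* Take the same limit $(\bar x,\bar\lambda)$. Conditions (a) and (c) pass to the limit as before, and dominated convergence gives (2). By H2, (2) applies to every $y\in F$. Hence $\phi(\bar\lambda)=C(\bar x)$, while Proposition 1 gives $\phi(\bar\lambda)\le C(y)$ for all $y\in F$. ∎

**Remark 7.** Under the hypotheses of Corollary 6, $(D)$ itself may have no optimal solution. Take

$$S=\{y\mid y_{2k-1}=y_{2k}\text{ for all }k\},\qquad X_j=[-1,1],\qquad c_j(t)=\gamma_jt,$$

where $\gamma_{2k-1}=2^{-k}=-\gamma_{2k}$. With $N_n=2n$, the zero vector and the truncation of $\gamma$ form a complementary pair. The dominating sequence $v_j=|\gamma_j|$ satisfies H2. Here $V=0$ and $\phi(\lambda)=-\sum_j|\gamma_j-\lambda_j|$, so only $\lambda=\gamma$ attains the value $W=V$ given by Proposition 3. But $\gamma$ violates H3 at the point $y_{2k-1}=y_{2k}=2^k$.

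## 6. Separable convex programs with linear constraints

Consider

$$(CONV)\qquad\inf\Big\{\sum_jc_j(x_j)\ \Big|\ \sum_jd_{ij}x_j=h_i\ \ (i\in\mathbb N),\quad 0\le x_j\le u_j\ \ (j\in\mathbb N)\Big\}.$$

The costs are as in Section 2, and each row and column of $D=(d_{ij})$ has finitely many nonzero entries. As in [4], add cost-free variables $z_i\in[h_i,h_i]$ and list all variables in one sequence. This gives an instance of $(P)$ with $S=\{(x,z)\mid Dx=z\}$, which is closed because the rows are finite. Denote the multipliers of $x$ and $z$ by $\lambda$ and $\theta$.

Hypothesis H3 is restrictive here. Every $x\in\mathbb R^{\mathbb N}$ has $(x,Dx)\in S$, and the choice $x_j=1/|\lambda_j|$ on the support of $\lambda$ shows that H3 forces this support to be finite. Corollary 6 avoids the restriction.

**Corollary 8.** *Suppose this instance has a complementary pair for every $n$, with $|\lambda_j(n)|\le v_j$ and $|\theta_i(n)|\le w_i$, where $\sum_jv_ju_j+\sum_iw_i|h_i|<\infty$. Then $(CONV)$ has an optimal solution, and there are prices $p_i$ with $|p_i|\le w_i$ for which its optimal value is*

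$$\sum_ih_ip_i+\sum_j\ \min_{0\le t\le u_j}\Big(c_j(t)-t\sum_id_{ij}p_i\Big).$$

*Proof.* Let $(\bar\lambda,\bar\theta)$ be given by Corollary 6, and put $p=-\bar\theta$. If $e_j$ is the $j$th unit sequence, then $(e_j,De_j)\in S$ has finite support. So (2) gives $\bar\lambda_j=\sum_id_{ij}p_i$. The displayed expression is therefore $\phi(\bar\lambda,\bar\theta)$, which equals $V$. ∎
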